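# Comparable step sizes of either sign, bounded away from zero, cannot improve the convergence exponent of the extragradient method for monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the extragradient method can be accelerated through its step sizes and auxiliary parameters alone. We allow every deterministic self-adaptive rule whose extrapolation and update steps are bounded away from zero in modulus and have a bounded ratio of moduli. The steps may be arbitrarily long, and each may be positive or negative. For every such rule we construct a monotone Lipschitz operator on an infinite-dimensional Hilbert space whose residual at every iteration $k$ is at least $k^{-1/2}\exp(-O(\sqrt{\log k}))$. For a finite horizon, the example can be a finite-dimensional smooth convex-concave game. Thus the exponent $1/2$ of the constant step size is optimal in this class, although the class contains schedules with exponent arbitrarily close to $1$ on bilinear games. Negative steps are treated by a nonlinear operator with a cone that the iteration cannot leave.

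**Keywords:** Equilibrium problems, extragradient method, auxiliary parameters, self-adaptive step size, negative step size, lower bound.

**2020 MSC:** 47H05, 47J25, 65K15, 90C33, 90C60.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem [3] asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. For $C=H$ and $f(x,y)=\langle F(x),y-x\rangle$, it becomes the equation
$$F(x^*)=0. \tag{1.1}$$
We assume that $F$ is monotone and $L$-Lipschitz. A lower bound for (1.1) applies to every larger problem class.

The extragradient method of Korpelevich [11] was extended to equilibrium problems by Tran et al. [17]. Its subgradient variant [5] was extended by Hieu [8]. In 2024, Khonchaliew et al. [10] combined the latter with inertial and viscosity steps, two auxiliary parameters $\eta,\sigma$, and a self-adaptive coefficient $\lambda_k$ that may increase. For (1.1), the extragradient part of their algorithm is
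$$y_k=x_k-\eta\lambda_kF(x_k),\qquad x_{k+1}=x_k-\sigma\lambda_kF(y_k). \tag{1.2}$$
They observed that these parameters strongly affect performance, and proposed refining them for speed and studying the rate of convergence.

With a suitable constant step, the residual $\|F(x_k)\|$ is $O(k^{-1/2})$, see [4, 7]. Golowich et al. [6] proved matching lower bounds for stationary methods and, in terms of the duality gap, for variable steps in $(0,1/L)$. Anchoring gives the optimal order $k^{-1}$, see [20], but changes the iteration.

Those lower bounds leave out two devices that are known to be effective.

The first is the long step, which accelerates gradient descent on all smooth convex functions [1]. In 2026, Wu et al. [19] showed that unbounded schedules give (1.2) the rate $O(k^{-2/3+\varepsilon})$ on biaffine games when $\sigma=\eta$. With a suitable fixed ratio $\sigma/\eta$, they obtained $O(k^{-1+\varepsilon})$.

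The second is the negative step. Shugart and Altschuler [16] used it, with different steps for the two players, to make gradient descent-ascent converge.

In this paper, we consider both devices together with self-adaptivity. Suppose that the extrapolation and update steps are real numbers, chosen by any deterministic rule, whose moduli are comparable and bounded away from zero. In infinite dimension we construct a problem (1.1), depending on the rule, for which
$$\|F(x_k)\|\ge\frac{L\|x_0-x^*\|}{\sqrt{k+1}}\exp\big(-C\sqrt{\log(k+2)}\big)\quad\text{for all }k\ge0.$$
In particular, the acceleration in [19] does not extend to smooth convex-concave games.

The proof uses a resisting oracle in the sense of [14]. At a long step, the oracle sends the iterate into a new orthogonal subspace. Ma and Chen [13] exploited selected long steps in a related way for predetermined schedules of gradient descent. Jeong and Hong [9] obtained sharp bounds for that method which allow real steps.

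Two further ingredients are needed here. A negative step moves the iterate along the new component of $F$, so monotonicity tends to force it back. Lemma 3.3 removes this obstruction. Steps of both signs may also revisit explored regions. Lemma 3.4 shows that a long extrapolation still lands away from all earlier points.

Section 2 collects the tools. Section 3 states the algorithm and proves the lower bound. Section 4 applies it to equilibrium problems and games, and Section 5 lists what remains open.

## 2. Preliminaries

Complex Hilbert spaces are regarded as real ones, and all direct sums are orthogonal.

**Definition 2.1.** An operator $F:H\to H$ is $1/L$-cocoercive if
$$\langle F(x)-F(y),x-y\rangle\ge L^{-1}\|F(x)-F(y)\|^2,\quad\forall x,y\in H.$$
Such an operator is monotone and $L$-Lipschitz.

**Definition 2.2.** Put $Q(z,g)=\langle z,g\rangle-\|g\|^2$. A subset of $H\times H$ is *admissible* if $Q(z-\tilde z,g-\tilde g)\ge0$ for any two of its elements $(z,g)$ and $(\tilde z,\tilde g)$.

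The form $Q$ is additive over direct sums, and
$$\|z-2g\|^2=\|z\|^2-4Q(z,g),\qquad Q(z,g+d)=Q(z,g)+\langle d,z-2g\rangle-\|d\|^2. \tag{2.1}$$
The next lemma is the Kirszbraun-Valentine theorem applied to $z\mapsto z-2g$.

**Lemma 2.3** ([18]). *Every admissible set lies in the graph of a $1$-cocoercive operator on $H$.*

**Lemma 2.4** ([2]). *If $P_K$ is the projection onto a nonempty closed convex set $K$, then $I-P_K$ is $1$-cocoercive.*

We also use the following form of the two-constants theorem.

**Lemma 2.5** ([15]). *For each $b\in(0,1)$ there is $\alpha\in(0,1)$ with the following property. If $h$ is holomorphic and $|h|\le M$ on $|\xi|<2$, then*
$$\max_{|\xi|\le1}|h(\xi)|\le M^{1-\alpha}\Big(\max_{[-b,b]}|h|\Big)^{\alpha}.$$

## 3. Main results

Fix $\kappa\ge2$. We consider real coefficients $\eta_k,\sigma_k,\rho_k$ under two assumptions.

(A1) $\min\{|\eta_k|,|\sigma_k|\}\ge 1/(\kappa L)$.

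(A2) $\max\{|\eta_k|,|\sigma_k|,|\rho_k|\}\le\kappa\min\{|\eta_k|,|\sigma_k|\}$.

**Algorithm 3.1** (Extragradient method with signed self-adaptive parameters).

**Initialization:** Take $x_0\in H$ and set $k=0$.

**Step 1:** Evaluate $F(x_k)$, choose $\eta_k$, and put $y_k=x_k-\eta_kF(x_k)$.

**Step 2:** Evaluate $F(y_k)$, choose $\sigma_k$ and $\rho_k$, and put
$$x_{k+1}=x_k-\rho_kF(x_k)-\sigma_kF(y_k).$$

**Step 3:** Increase $k$ by one and go to Step 1.

A *rule* specifies each choice as a deterministic function of all points and values computed so far, subject to (A1) and (A2).

**Remark 3.2.**

(i) The extragradient method is the case $\rho_k=0$. No sign and no upper bound is imposed on the coefficients. A rule may know $L$, the initial distance and a horizon.

(ii) For $\eta_k=\sigma_k=1/(2L)$ and $\rho_k=0$, Korpelevich's inequality [11] reads
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\tfrac{3}{16}L^{-2}\|F(x_k)\|^2.$$
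Hence $\min_{k\le N}\|F(x_k)\|\le4L\|x_0-x^*\|/\sqrt{3(N+1)}$, so the class attains the exponent $1/2$.

Until Theorem 3.7 we take $L=1$. A *run* of an operator is a sequence produced by Algorithm 3.1 with any coefficients satisfying (A1) and (A2). The points $x_0,y_0,x_1,y_1,\dots$ are its *queries*. From now on, $C,C_1,C_2,\dots$ denote positive constants depending only on $\kappa$, and $C$ may change from line to line.

Suppose that the value $-u'/s$ is returned at a point $y_k$, in a subspace where all earlier points and values vanish. An update step $\sigma_k=s$ then moves the iterate to $u'$. The first lemma keeps all later queries compatible with this value, whatever the sign of $s$.

**Lemma 3.3.** *There are $\gamma\in(0,1)$ and $s_0\ge2$, depending only on $\kappa$, and $u'\in\mathbb R^6$ with $\|u'\|=\sqrt2$, such that the following holds. For all real $s,\eta_0$ with $|s|\ge s_0$ and $|\eta_0|\ge1/\kappa$, there is a $1$-cocoercive operator $G$ on $\mathbb R^6$ with these properties:*

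(i) *$G(0)=0$, and $G(u')$ does not depend on $\eta_0$;*

(ii) *in every run of $G$ from $u'$ with first extrapolation coefficient $\eta_0$, every query $w$ satisfies*
$$Q\big(w,G(w)+u'/s\big)\ge\gamma/|s|.$$

*Proof.* Write $\mathbb R^3=\mathbb R\times\mathbb C$, and put
$$e=(1,1)/\sqrt2,\qquad J(a,\zeta)=(0,i\zeta),\qquad u'=(e,e),\qquad \varepsilon=1/|s|.$$
If $s>0$, take $G=0$. Every query is $u'$, and $Q(u',u'/s)=2\varepsilon-2\varepsilon^2\ge\varepsilon$. Assume from now on that $s<0$.

*Construction.* In each copy of $\mathbb R^3$ use the coordinate $v=w+e$, so that the run starts at $v=2e$. Let $W=I-P$, where $P$ is the projection onto the unit ball $\|v\|\le1$. Begin with the operator $\nu W(v)$, where $\nu=1/2$ in the first copy and $\nu=1/16$ in the second.

The first extrapolated point is $v_*=(2-\eta_0\nu)e$. Its norm is less than $3/2$ only for $\eta_0\in(1,7)$ in the first copy, and only for $\eta_0\in(8,56)$ in the second. So we can choose a copy in which $r:=\|v_*\|\ge3/2$. In that copy only, replace the operator by
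$$G=\nu W(v)+\theta(v)Jv,\qquad \theta(v)=\theta_0\Big(1-\frac{\|v-v_*\|}{\delta r}\Big)_+,$$
where $\delta=1/(200\kappa)$ and $\theta_0=\delta/32000$.

On the support $\mathcal B$ of $\theta$ we have $\|v\|\ge5r/6\ge5/4$, and hence $\|W(v)\|\ge r/6$. In particular $e\notin\mathcal B$. Also $2e\notin\mathcal B$, since
$$\|2e-v_*\|\ge\max\{1/(16\kappa),\,r-2\}>\delta r.$$
This proves (i) and shows that the modification does not change $v_*$.

*Cocoercivity.* Let $\Delta$ denote the difference between the values at two points $v,\tilde v$. If $v\in\mathcal B$, then
$$\|\Delta v\|\le9\|\Delta W\|.$$
Indeed, $\|W(v)\|\ge1/4$. For $\|\tilde v\|\le1$, use $\|\Delta v\|\le\|W(v)\|+2$. For $\|\tilde v\|>1$, use $v=W+W/\|W\|$ at both points, together with $\|\Delta(W/\|W\|)\|\le2\|\Delta W\|/\|W(v)\|$.

The map $v\mapsto\theta(v)Jv$ is Lipschitz with constant $\ell=2\theta_0/\delta\le\nu/1000$, and it vanishes outside $\mathcal B$. Lemma 2.4 therefore gives, in either copy and for any two points,
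$$Q(\Delta v,\Delta G)\ge\big(\nu-81\ell-(\nu+9\ell)^2\big)\|\Delta W\|^2\ge\tfrac1{64}\|\Delta W\|^2. \tag{3.1}$$
Comparison with $\tilde v=e$ also gives $\|G\|\le(\nu+9\ell)\|W\|\le\|W\|$.

*An invariant cone.* We work in the chosen copy, in the coordinate $v$. Put
$$\mathcal K=\big\{(a,\zeta):|\zeta|^2\ge\big(1+\theta_0^2/(9\kappa^2)\big)a^2\big\}.$$
This cone is preserved by $\alpha I+\beta J$ for all real $\alpha,\beta$.

The first update gives $x_1=(\alpha I+\beta J)e$, where $|\beta|=\theta_0|\sigma_0|r$ and, by (A1) and (A2),
$$|\alpha|\le2+|\rho_0|/2+|\sigma_0|r/2\le3\kappa|\sigma_0|r.$$
Thus $x_1\in\mathcal K$.

The points $x_k$ and $y_k$ never both lie in $\mathcal B$. Indeed, $W(v)\perp Jv$, so $x_k\in\mathcal B$ implies
$$\|y_k-x_k\|\ge|\eta_k|\nu\|W(x_k)\|\ge r/(96\kappa)>2\delta r.$$
Now $G$ has the form $(c(v)I+\theta(v)J)v$ with $c(v)$ real. When one iteration is expanded, the only term containing $J^2$ has the factor $\theta(x_k)\theta(y_k)=0$. So both $y_k$ and $x_{k+1}$ have the form $(\alpha I+\beta J)x_k$. Consequently, all queries from $x_1$ on lie in $\mathcal K$.

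*Proof of* (ii). The closed cone $\mathcal K$ does not contain $e$. Hence there is $\gamma_0\in(0,1/2]$, depending only on $\kappa$, such that $\langle e,v\rangle\le(1-\gamma_0)\|v\|$ on $\mathcal K$.

Recall that $\langle e,w\rangle=\langle e,v\rangle-1$ and $\|v\|\le1+\|W\|$. Thus $\langle e,w\rangle\le\|W\|$ everywhere, and $\langle e,w\rangle\le\|W\|-\gamma_0$ on $\mathcal K$. The first two queries in the chosen copy have $\|W\|\ge1/2$. Therefore all queries in that copy satisfy
$$\langle e,w\rangle\le2\|W\|-\gamma_0.$$
By (2.1) and (3.1),
$$Q(w,G-\varepsilon e)\ge\tfrac1{64}\|W\|^2-4\varepsilon\|W\|+\gamma_0\varepsilon-\varepsilon^2\ge\gamma_0\varepsilon-257\varepsilon^2.$$
In the other copy, the same calculation gives the lower bound $-257\varepsilon^2$. Adding the two proves (ii), with $\gamma=\gamma_0/2$ and $s_0=1028/\gamma_0$. □

In the next three lemmas we fix numbers $t\ge\kappa s_0$ and $1\le A\le t/(16\kappa)$, and put
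$$\mu=A/t^2,\qquad\omega=1/(16\kappa t).$$
Note that $\mu\le\omega$. Step $k$ is *long* if $|\eta_k|\ge t$, and *short* otherwise.

Let $Y=L^2([-\omega,\omega],d\xi/(2\omega);\mathbb C)$. A polynomial $p(\lambda)$ is regarded as the element $\xi\mapsto p(\mu+i\xi)$ of $Y$. For $n\ge0$ short steps, numbered $0,\dots,n-1$, put
$$\Lambda=1+t^{-2}\sum_{j<n}(A^2+\eta_j^2). \tag{3.2}$$
For a linear operator, the queries $x_j$ and $y_j$ are represented by the polynomials
$$p_j=\prod_{l<j}m_l,\qquad q_j=(1-\eta_j\lambda)p_j,\qquad\text{where }m_l=1-(\rho_l+\sigma_l)\lambda+\sigma_l\eta_l\lambda^2.$$

**Lemma 3.4.** *Suppose that steps $0,\dots,n-1$ are short.*

(i) *For $\lambda=\mu+i\xi$ with $\xi\in[-\omega,\omega]$, we have $e^{-C_1\Lambda}\le|p_j|\le e^{C_1\Lambda}$ for $j\le n$, and $|q_j|\le e^{C_1\Lambda}$ for $j<n$.*

(ii) *If step $n$ is long, then $\|q_n-z\|_Y\ge e^{-C_2\Lambda}$ for every $z\in\{0,p_0,\dots,p_n,q_0,\dots,q_{n-1}\}$.*

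*Proof.* (i) Here $|\lambda|\le1/(8\kappa t)$. For $j<n$, the number $v=1-m_j(\lambda)$ satisfies $|v|\le1/2$ and $|v|\le C|\eta_j|/t$. Moreover,
$$|\rho_j+\sigma_j|\,\mu\le\kappa(A^2+\eta_j^2)/t^2. \tag{3.3}$$
Since $\big|\log|1-v|+\operatorname{Re}v\big|\le|v|^2$, we get $\big|\log|m_j|\big|\le C(A^2+\eta_j^2)/t^2$. Summing over $j$ and using $|1-\eta_j\lambda|\le2$ proves (i).

(ii) From $|1-\eta_n\lambda|\ge|\eta_n\xi|$ we obtain
$$\|q_n\|_Y\ge e^{-C_1\Lambda}|\eta_n|\omega/2.$$
This settles $z=0$. It settles every $z$ if $|\eta_n|\omega\ge4e^{2C_1\Lambda}$. So we may assume $|\eta_n|\le te^{C\Lambda}$.

Write $z=p_jZ$ with $Z=1-\eta'\lambda$, where either $\eta'=0$, or $\eta'=\eta_j$ and $j<n$. Put $U=q_n/p_j$, which is a polynomial. For a real polynomial $p$, define
$$p^\sharp(\xi)=p(\mu+i\xi)\,p(\mu-i\xi),\qquad\xi\in\mathbb C.$$
Let $h=U^\sharp-Z^\sharp$.

We have $|1-v|\le\exp(-\operatorname{Re}v+|v|^2/2)$ for all $v\in\mathbb C$. Apply this to the two factors of $m_l^\sharp$. The terms $\pm i(\rho_l+\sigma_l)\xi$ cancel, so (3.3) gives
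$$|m_l^\sharp(\xi)|\le\exp\big(C(A^2+\eta_l^2)/t^2\big)\qquad(l<n,\ |\xi|\le18\kappa/t).$$
Hence
$$|h(\xi)|\le e^{C\Lambda}\qquad(|\xi|\le18\kappa/t). \tag{3.4}$$
We claim that $|h(\xi_0)|\ge1/4$ for some $|\xi_0|\le9\kappa/t$.

**Case 1.** Suppose that $|\eta'|\le t/4$. Choose $\xi_0$ with $\mu+i\xi_0=1/\eta_n$. Then $U^\sharp(\xi_0)=0$ and $|\mu\pm i\xi_0|\le2/t$. Both factors of $Z^\sharp(\xi_0)$ have modulus at least $1/2$, and the claim follows.

**Case 2.** Suppose that $|\eta'|>t/4$. Then $U$ is divisible by $(1-\eta_n\lambda)m_j$, and $m_j$ has a root of modulus at most $|\sigma_j\eta_j|^{-1/2}\le4\sqrt\kappa/t$. So $U^\sharp$ has at least four zeros, counted with multiplicity, in $|\xi|<9\kappa/t$. The polynomial $Z^\sharp$ has degree two, and $|Z^\sharp|\ge1$ on the boundary circle. By Rouché's theorem, $|h|\ge1$ somewhere on that circle.

The claim, (3.4) and Lemma 2.5, rescaled by $9\kappa/t$, give $\max_{[-\omega,\omega]}|h|\ge e^{-C\Lambda}$. Cauchy's estimate gives $|h'|\le te^{C\Lambda}$ on this interval. After enlarging $C$, it follows that $|h|\ge e^{-C\Lambda}$ on a subinterval of relative length at least $e^{-C\Lambda}$.

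Finally, on $[-\omega,\omega]$,
$$|h|=\big||U|^2-|Z|^2\big|\le|U-Z|\,(|U|+|Z|)\le e^{C\Lambda}|q_n-z|.$$
Integration proves (ii). □

We now combine the two lemmas in one operator. Let $X=\bigoplus_{l\ge1}Y$ and $E=\mathbb R^6\oplus X$, and write $z''$ for the $X$-component of $z\in E$. Put
$$u=(u',u''),\qquad u''=\big(\gamma e^{-(C_1+2)l}\,\mathbf 1\big)_{l\ge1}.$$
Then $\|u''\|\le\gamma/4$ and $1\le\|u\|\le2$.

**Lemma 3.5.** *For $|s|\ge s_0$ and $|\eta_0|\ge1/\kappa$, there is $\Phi:E\to E$ such that $\Phi(0)=0$, the value $\Phi(u)$ does not depend on $\eta_0$, and*
$$Q(z-\tilde z,\Phi z-\Phi\tilde z)\ge\tfrac\mu2\|z''-\tilde z''\|^2,\quad\forall z,\tilde z\in E. \tag{3.5}$$
*Every run of $\Phi$ from $u$ with first extrapolation coefficient $\eta_0$ has the following properties.*

(i) *Each query $z$ satisfies $Q(z,\Phi z+u/s)\ge\frac\mu2\|z''\|^2$.*

(ii) *If steps $0,\dots,n-1$ are short, then $\|\Phi x_n\|\ge e^{-C_3\Lambda}/t$.*

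(iii) *If in addition step $n$ is long, then $\|y_n''-z''\|\ge e^{-C_3\Lambda}$ whenever $z$ is $0$ or an earlier query.*

*Proof.* Let $B$ multiply every component of $X$ by $\mu+i\xi$. Let
$$K=\{z\in X:\|z_l\|\le2^{-l}\text{ for all }l\},\qquad V=I-P_K.$$
Put $\Psi=B+V/4$ and $\Phi=G\oplus\Psi$, with $G$ from Lemma 3.3.

We have $\langle z,Bz\rangle=\mu\|z\|^2$ and $2\|B\|^2\le4\omega^2\le\mu/2$. Lemma 2.4 therefore gives
$$Q(\Delta z,\Delta\Psi)\ge\tfrac\mu2\|\Delta z\|^2+\tfrac18\|\Delta V\|^2$$
on $X$. This proves (3.5).

(i) Put $d=\|u''\|/|s|\le1$. The set $K$ lies in the unit ball, so (2.1) gives $\|z-2\Psi z\|\le\|z\|\le1+\|Vz\|$ for $z\in X$. Hence
$$Q(z,\Psi z+u''/s)\ge\tfrac\mu2\|z\|^2+\tfrac18\|Vz\|^2-d(1+\|Vz\|)-d^2\ge\tfrac\mu2\|z\|^2-4d.$$
Since $4d\le\gamma/|s|$, adding Lemma 3.3 (ii) proves (i).

(ii), (iii) The operator $\Psi$ acts componentwise. Consider the component $l=\lceil\Lambda\rceil\le2\Lambda$, and put $c_l=\gamma e^{-(C_1+2)l}$. By Lemma 3.4 (i), the vectors $c_lp_j$ for $j\le n$ and $c_lq_j$ for $j<n$ have norm at most $2^{-l}$. The $l$-th component of $V$ vanishes at these vectors.

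By induction, the $l$-th components of $x_j$ and $y_j$ are $c_lp_j$ and $c_lq_j$ for all $j\le n$. Thus $\|\Phi x_n\|\ge c_le^{-C_1\Lambda}\omega/2$, which gives (ii). Lemma 3.4 (ii) gives (iii). □

An *answering strategy* assigns a value to each query, using only the coefficients already chosen. Algorithm 3.1 then uses these answers in place of the values of $F$. Put
$$M_k(t)=\#\{j<k:|\eta_j|\ge t\},\qquad S_k(t,A)=\sum_{j<k}\big(A^2+\min\{\eta_j^2,t^2\}\big).$$

**Lemma 3.6.** *There is an answering strategy on $\bigoplus_{i\ge0}E$, starting from $x_0=(u,0,0,\dots)$, with the following properties for all coefficients satisfying* (A1) *and* (A2). *The query-answer pairs, together with $(0,0)$, form an admissible set. The answer $g_k$ at $x_k$ satisfies*
$$\|g_k\|\ge\frac1t\,A^{M_k(t)/2}\exp\Big(-C_4\Big(1+\frac{S_k(t,A)}{t^2}\Big)\Big). \tag{3.6}$$

*Proof.* Let $k_1<k_2<\cdots$ be the long steps, and put $k_0=-1$. Let $\Lambda_i$ be the quantity (3.2) for the steps strictly between $k_i$ and $k_{i+1}$.

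In copy $0$, answer with the operator $\Phi_0$ given by Lemma 3.5 for $s=s_0$, and put $D_0=1$. In copy $i\ge1$, answer as follows.

- Before the query $y_{k_i}$, answer $0$.
- At $y_{k_i}$, answer $f_iu$, where
$$f_i=\|u\|^{-1}\sqrt{\mu/2}\,|D_{i-1}|\,e^{-C_3\Lambda_{i-1}}.$$
- At each later query $z$, answer $D_i\Phi_i(z_i/D_i)$. Here $D_i=-\sigma_{k_i}f_i$, and $\Phi_i$ is given by Lemma 3.5 for $s=\sigma_{k_i}$ and first extrapolation coefficient $\eta_{k_i+1}$.

This is possible because $|\sigma_{k_i}|\ge t/\kappa\ge s_0$.

The $i$-th components of the queries vanish up to and including $y_{k_i}$, and that of $x_{k_i+1}$ is $D_iu$. From then on, they form $D_i$ times a run of $\Phi_i$ from $u$. No future coefficient is used, because $\Phi_i(u)$ does not depend on $\eta_{k_i+1}$.

To prove admissibility, compare the pair at a query $z$ with an earlier pair or with $(0,0)$. Call the other point $\tilde z$. Copy $i$ contributes to $Q$ in one of three ways.

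- If $z$ precedes $y_{k_i}$, the contribution is zero.
- If $z$ follows $y_{k_i}$, or if $i=0$, it is at least $\frac\mu2\|z_i''-\tilde z_i''\|^2$. When $\tilde z$ is the query $y_{k_i}$, this follows from Lemma 3.5 (i), since $f_iu=-D_iu/\sigma_{k_i}$. Otherwise it follows from (3.5).
- If $z$ is the query $y_{k_i}$, it equals $-f_i^2\|u\|^2$.

At most one copy is of the third kind. In that case, Lemma 3.5 (iii) shows that copy $i-1$ contributes at least
$$\tfrac\mu2D_{i-1}^2e^{-2C_3\Lambda_{i-1}}=f_i^2\|u\|^2.$$
So the sum is nonnegative.

Since $|\sigma_{k_i}|\sqrt\mu\ge\sqrt A/\kappa$, we have
$$|D_i|\ge\sqrt A\,e^{-C\Lambda_{i-1}}|D_{i-1}|.$$
Let $m=M_k(t)$, and let $\Lambda'$ be (3.2) for the steps $j$ with $k_m<j<k$. Lemma 3.5 (ii) gives $\|g_k\|\ge|D_m|e^{-C_3\Lambda'}/t$. Finally,
$$\Lambda_0+\dots+\Lambda_{m-1}+\Lambda'\le1+S_k(t,A)/t^2.$$
These three inequalities give (3.6). □

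In (3.6), each long step gains a factor $\sqrt A$. We now use all scales at once. Either long steps are frequent at some scale and this gain dominates, or they are too rare to accelerate the method.

**Theorem 3.7.** *Let $\kappa\ge2$ and $L,R>0$. Let $H$ be an infinite-dimensional real Hilbert space, and let $x_0\in H$. For every deterministic rule satisfying* (A1) *and* (A2), *there are a $1/L$-cocoercive operator $F:H\to H$ and a zero $x^*$ of $F$, with $\|x_0-x^*\|=R$, such that Algorithm 3.1 satisfies*
$$\|F(x_k)\|\ge\frac{LR}{\sqrt{k+1}}\exp\big(-C\sqrt{\log(k+2)}\big) \tag{3.7}$$
*for all $k\ge0$. The constant $C$ depends only on $\kappa$. If* (3.7) *is required only for $k\le N$, it suffices that $\dim H\ge2N+2$.*

*Proof.* By scaling, assume $L=R=1$. Put $t_i=2^i$ and $A_i=2^{\sqrt i}$. Choose $i_0\ge1$, depending only on $\kappa$, such that $t_i\ge\kappa s_0$ and $A_i\le t_i/(16\kappa)$ for all $i\ge i_0$.

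Take the direct sum over $i\ge i_0$ of the strategies of Lemma 3.6 for $(t_i,A_i)$. Multiply the points and answers of the $i$-th strategy by $c/i$, where $c$ gives the initial point norm one. Then $c$ is bounded below by a positive constant.

The answers belong to the direct sum. Indeed, at any stage all but finitely many strategies have seen no long step. Each of these uses a $1$-Lipschitz operator vanishing at $0$, so their unweighted answers are bounded uniformly in $i$.

The sum is separable. Embed it isometrically in $H$, and translate it so that the initial point is $x_0$. Let $x^*$ be the image of the origin. Run the given rule against these answers. The resulting pairs, together with $(x^*,0)$, are admissible, so Lemma 2.3 extends them to a $1$-cocoercive operator $F$. Since the rule is deterministic, it produces the same run on $F$.

Fix $k$, and write $M_i=M_k(t_i)$ and $S_i=S_k(t_i,A_i)$. Call $i$ *good* if
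$$S_i\le t_i^2\qquad\text{or}\qquad M_i\log A_i\ge2C_4S_i/t_i^2.$$
For a good index, (3.6) gives
$$\|F(x_k)\|\ge\frac{c\,e^{-2C_4}}{i\,2^i}. \tag{3.8}$$
If $i$ is not good, then $t_i^2M_i\le CS_i/\sqrt i$. Since $A_{i+1}^2/A_i^2\le1+1/\sqrt i$, we get
$$S_{i+1}\le\Big(1+\frac1{\sqrt i}\Big)S_i+3t_i^2M_i\le\Big(1+\frac C{\sqrt i}\Big)S_i.$$
Also $S_{i_0}\le Ck$. Therefore, if none of $i_0,\dots,i$ is good, then
$$4^i<S_i\le Ck\,e^{C\sqrt i}.$$
This forces
$$i\le C\log(k+2)\qquad\text{and}\qquad2^i\le\sqrt{k+1}\,\exp\big(C\sqrt{\log(k+2)}\big).$$
So a first good index exists, and it obeys the same two bounds with a larger $C$. Substituting them in (3.8) proves (3.7).

For the last assertion, the initial vector and the answers up to $x_N$ span at most $2N+2$ dimensions. Construct the isometry into $H$ on this span only, extending it whenever a new answer is given. Then apply Lemma 2.3 to the finitely many pairs. □

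## 4. Applications

**Example 4.1.** Take $F$ from Theorem 3.7 on $\mathbb R^{2N+2}$, and let $f(x,y)=\langle F(x),y-x\rangle$ with no constraint. This bifunction is continuous, monotone and affine in $y$. It satisfies the Lipschitz-type condition with both constants equal to $L/2$. The half-space in the subgradient extragradient step is the whole space, so that step is (1.2).

Hence, for any fixed $\sigma,\eta>0$, no deterministic update of $\lambda_k$ from the computed points and values of $F$ can improve the exponent of (1.2), provided that $\lambda_k$ has a fixed positive lower bound. This covers the update in [10]. It also covers versions of that update with nonsummable increments.

The lower bound also holds for two-player zero-sum games. The construction below is a smoothed finite version of Krauss's representation of monotone operators by skew saddle functions [12].

**Corollary 4.2.** *Let $N\ge0$, $d\ge2N+2$ and $L,R>0$. Fix a starting point in $\mathbb R^d\times\mathbb R^d$ and a deterministic rule satisfying* (A1) *and* (A2). *There is a convex-concave function $\mathcal L(p,q)$ with $L$-Lipschitz gradient and a saddle point at distance $R$ from the starting point, such that* (3.7) *holds for $F=(\nabla_p\mathcal L,-\nabla_q\mathcal L)$ and all $k\le N$.*

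*Proof.* Assume $L=1$. Carry out the finite construction of Theorem 3.7 in the translate of the diagonal through the starting point, and move the origin to $x^*$. The pairs then have the form $((z_i,z_i),(g_i,g_i))$, where $\{(z_i,g_i)\}$ is a finite admissible set containing $(0,0)$. It suffices to interpolate them by a suitable $\mathcal L$.

Put $a_i=z_i-g_i$. Admissibility means that $\langle a_i-a_j,g_i-g_j\rangle\ge0$. For probability vectors $\alpha,\beta$, let $T\alpha=\sum_i\alpha_ia_i$ and
$$\Theta(\alpha,\beta;p,q)=\tfrac12\sum_{i,j}\alpha_i\beta_j\langle g_i+g_j,a_i-a_j\rangle+\tfrac12\|p-T\alpha\|^2-\tfrac12\|q-T\beta\|^2.$$
Define $\mathcal L=\min_\alpha\max_\beta\Theta=\max_\beta\min_\alpha\Theta$. The first formula shows convexity in $p$, and the second shows concavity in $q$.

Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be saddle points of $\Theta$ at $(p,q)$ and $(p',q')$. When their optimality conditions are added, the bilinear terms cancel. This shows that $(p,q)\mapsto(T\alpha,T\beta)$ is single-valued and $1$-cocoercive.

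The increment $\mathcal L(p',q')-\mathcal L(p,q)$ lies between the corresponding increments of $\Theta(\alpha',\beta;\cdot)$ and $\Theta(\alpha,\beta';\cdot)$. Hence $\mathcal L$ is differentiable, with
$$F(p,q)=(p-T\alpha,\ q-T\beta).$$
This operator is $1$-cocoercive, so the gradient of $\mathcal L$ is $1$-Lipschitz.

At $p=q=z_j$, take both $\alpha$ and $\beta$ to be the $j$-th vertex of the simplex. The derivative of $\Theta$ in $\alpha$ toward the $i$-th vertex is $\frac12\langle g_i-g_j,a_i-a_j\rangle\ge0$. The corresponding derivative in $\beta$ is its negative. So this is a saddle point, and $F(z_j,z_j)=(g_j,g_j)$. □

**Example 4.3.** The deterministic power-law schedules of [19] have a fixed ratio between the two steps and a positive lower bound. They therefore satisfy (A1) and (A2), and they reach $O(k^{-1+\varepsilon})$ on biaffine games. By Corollary 4.2, they have no dimension-free guarantee $O(k^{-1/2-\varepsilon})$ on smooth convex-concave games, for any $\varepsilon>0$. The same is true after any deterministic adaptive reordering of their steps or change of their signs.

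## 5. Conclusions

Under (A1) and (A2), the best dimension-free residual exponent of the extragradient method on monotone Lipschitz problems is $1/2$. Long steps, negative steps, deterministic self-adaptive rules and auxiliary parameters do not change it, even in combination. Anchoring, by contrast, gives the exponent $1$, see [20].

The theorem determines the exponent, and we do not know whether the factor $\exp(-C\sqrt{\log(k+2)})$ can be removed. The proof does not cover:

- steps tending to zero, or unbounded ratios between the steps;
- randomized rules, or line searches with extra evaluations;
- different steps for different players;
- the inertial and viscosity steps of [10].
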